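# CONVEX SUPREMIZATION WITHOUT SOLUTIONS: CLOSED SETS WITH NO FARTHEST POINTS IN RENORMED REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every infinite-dimensional reflexive Banach space contains a closed bounded star-shaped body $G$ such that, for a dense set of equivalent Fréchet differentiable norms, the problem $(P_x)\ \sup_{g\in G}\|g-x\|$ has no solution, not even a local one, for any $x$. On $\ell^2$ these norms can be strictly convex and uniformly smooth, with modulus of smoothness majorized near $0$ by any given $\omega$ with $\omega(\tau)/\tau^2\to\infty$. This condition on $\omega$ is optimal. For spaces with separable dual, we also characterize the norms for which $(P_x)$ is densely solvable for all closed bounded $G$. For one family of norms on $\ell^2$, the criterion is the vanishing of a Lebesgue measure.

## §1. Introduction

Let $F$ be a real Banach space and $G$ a non-empty bounded subset of $F$. To each $x\in F$ there corresponds the convex supremization problem

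$$(P_x)\qquad \alpha_G(x)=\sup_{g\in G}\|g-x\|, \tag{1.1}$$

whose solutions are the *farthest points* of $G$ from $x$. By the duality theorems of the first of Singer's two papers [19] (see also [12]), it has the same value as

$$(Q_x)\qquad \sup_{w\in F^*,\ \|w\|\le 1}\{\sup w(G)-w(x)\}. \tag{1.2}$$

The second paper of [19] treats infimization over complements of convex sets. For a bounded closed convex body $B$ and $c\in\operatorname{Int}B$, it yields (see also [13])

$$\operatorname{dist}(c,F\setminus B)=\inf_{\|w\|=1}\{\sup w(B)-w(c)\}. \tag{1.3}$$

These formulae give the optimal values, and [19] also characterizes the solutions, but it does not decide whether there are any. For closed $G$, problem $(P_x)$ is solvable for a dense set of $x$ when $F$ is uniformly convex (Edelstein [11]), when $F$ is reflexive and locally uniformly rotund (Asplund [1]), or when $G$ is weakly compact (Lau [14]); see the survey [8]. In particular, in a reflexive space the closed convex hull of $G$ always has farthest points.

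Closed bounded sets with no farthest point from any $x$ are known in several non-reflexive spaces ([10], [6], [4]). In reflexive spaces, the examples known to us, such as [18], exclude farthest points only for some $x$. (We know the note [3] only by its title.) This leaves the following question: *if $F$ is reflexive and $G$ is closed and bounded, must at least one of the problems $(P_x)$ have a solution?*

We answer it in the negative, by combining the two dualities of [19]. In §2 we construct a body $G$ on which no functional of a certain dense set $M$ has a local maximum. In §3 we construct smooth unit balls $B$ for which all solutions of the dual problems (1.3), measured in the original norm, lie in $M$. In §4 we deduce that in every infinite-dimensional reflexive space a single set $G$ has no farthest points for a dense set of equivalent norms (theorem 4.1).

In §5 we obtain strictly convex examples on $\ell^2$. We also determine exactly which bounds on the modulus of smoothness of an equivalent norm on Hilbert space force the existence of farthest points (theorem 5.2).

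In §6 we characterize dense solvability when $F^*$ is separable. For nearest points, dense solvability for all closed sets is equivalent to reflexivity together with the Kadec property (the Lau–Konyagin theorem; see [7]). For farthest points, theorem 6.2 shows that the Kadec property is not necessary, and that the answer can depend on the Lebesgue measure of the set of directions in which it fails.

Balls cut out by a discrete set of functionals go back to Lindenstrauss [15] and to Lindenstrauss and Phelps [16]. Our construction repeats such cuts at infinitely many scales and rounds the edges after each cut.

We recall that a norm is *Kadec* if $y_n\to y$ weakly and $\|y_n\|\to\|y\|$ imply $y_n\to y$. It is *locally uniformly rotund* (LUR) if $\|y_n\|=\|y\|=1$ and $\|y_n+y\|\to2$ imply $y_n\to y$. Its *modulus of smoothness* is

$$\rho(\tau)=\sup\{\tfrac12(\|z+u\|+\|z-u\|)-1 \mid \|z\|=1,\ \|u\|\le\tau\}.$$

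If $\dim F\ge2$, then $\rho$ is positive and non-decreasing on $(0,\infty)$, and by [17], §1.e,

$$2\rho(\tau)=\sup\{\|v+w\|+\tau\|v-w\|-2\mid v,w\in F^*,\ \|v\|=\|w\|=1\}, \tag{1.4}$$

$$\rho(\lambda\tau)\le C_0\lambda^2\rho(\tau)\qquad(\lambda\ge1,\ \tau>0), \tag{1.5}$$

where $C_0$ is an absolute constant. A set is *$\delta$-separated* if its distinct points are at distance $\ge\delta$. Differentiability of a norm is understood away from $0$.

## §2. Sets on which prescribed functionals have no local maximum

Throughout §§2–4 we assume:

**(A)** *$F$ is an infinite-dimensional reflexive space, its norm $|\cdot|$ is Kadec, and the dual norm (also denoted by $|\cdot|$) is LUR.*

Every infinite-dimensional reflexive space has such an equivalent norm ([9], Chapter VII). The usual norms of infinite-dimensional $L^p$ spaces, $1<p<\infty$, satisfy (A).

We denote by $D$ the closed unit ball of $|\cdot|$, by $\rho$ its modulus of smoothness, and by $S$ the unit sphere of $F^*$. For $w\in S$ we fix $y_w\in D$ with $w(y_w)=1$. If $v_n\in S$ and $v_n(y_w)\to1$, then $|v_n+w|\to2$, so $v_n\to w$. Hence

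$$\sup_{v\in W}v(y_w)<1\qquad(W\subset S\text{ norm closed},\ w\in S\setminus W). \tag{2.1}$$

By Zorn's lemma we fix $M_1\subset M_2\subset\dots\subset S$, where $M_n$ is maximal among the symmetric $2^{-n}$-separated subsets of $S$. Then every point of $S$ is within $2^{-n}$ of a point of $M_n$. We put $M=\bigcup_n M_n$.

**Definition 2.1.** A set $\Sigma\subset S$ is *avoidable* if there is a non-empty bounded set $A\subset F$, $\delta$-separated for some $\delta>0$, on which no $w\in\Sigma$ attains its supremum.

**Lemma 2.1.** a) *$M$ is a countable union of avoidable sets.*

b) *Every norm compact subset of $S$ is a finite union of avoidable sets.*

**Proof.** a) By (2.1), $M$ is the union of the sets

$$M_{n,k}=\{w\in M_n\mid v(y_w)\le1-1/k\ \text{ for all } v\in M_n\setminus\{w\}\}\qquad(n,k\ge1).$$

Fix a non-empty $M_{n,k}$ and let $c=1/(8k)$. For $w\in M_{n,k}$, choose a $\frac12$-separated sequence of unit vectors $e_{w,i}\in\ker w$, and put

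$$a_{w,i}=\Big(1-\frac{c}{8i}\Big)y_w+c\,e_{w,i}\qquad(i\ge1).$$

We have $|a_{w,i}-y_w|\le2c$, and $|y_v-y_w|\ge8c$ for distinct $v,w\in M_{n,k}$. Hence the set of all $a_{w,i}$ is $c/4$-separated. For $v\in M_{n,k}$, the values $v(a_{v,i})$ increase strictly to $1$, while $v(a_{w,i})\le1-6c$ for $w\ne v$. Thus $M_{n,k}$ is avoidable.

b) It suffices to consider a non-empty compact $\Sigma\subset S$ of diameter $\le\frac12$. Then there is $y\in D$ with $w(y)\ge\frac12$ on $\Sigma$. Choose inductively a $\frac12$-separated sequence of unit vectors $e_i$ $(i\ge4)$, with $e_i$ in the common kernel of a finite $1/(4i)$-net of $\Sigma$. The points $a_i=e_i-y/i$ are $\frac14$-separated, and $-5/(4i)\le w(a_i)\le-1/(4i)$ for $w\in\Sigma$. So each supremum is $0$ and is not attained. ∎

**Proposition 2.1.** *Let $\Sigma\subset S$ be a countable union of avoidable sets, and let $0<\delta<1$. There is a closed set $G$, star-shaped with respect to every point of $(1-\delta)D$, such that*

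$$(1-\delta)D\subset G\subset(1+\delta)D \tag{2.2}$$

*and the following holds. If $w\in S$ has a local maximum on $G$ at $g$, then $w\notin\Sigma$, and there is $y\in D$ with*

$$w(y)=1,\qquad g+t(D-y)\subset G\quad(0\le t\le1). \tag{2.3}$$

**Proof.** Write $\Sigma=\bigcup_k\Sigma_k$, where the $\Sigma_k$ are avoidable and each occurs infinitely often in the list. Let $A_k$ correspond to $\Sigma_k$ by definition 2.1. After scaling, $A_k\subset D$ and $A_k$ is $\delta_k$-separated, with $0<\delta_k\le1$. Put $t_1=\delta/2$, $t_{k+1}=t_k\delta_k/8$, and

$$A=\Big\{\sum_{k}t_ka_k\ \Big|\ a_k\in A_k\Big\}\subset\delta D.$$

Two sums whose terms first differ at the index $k$ are at distance at least $t_k\delta_k-4t_{k+1}=t_k\delta_k/2$. Along a Cauchy sequence in $A$, each term is therefore eventually constant, so $A$ is closed.

If $w\in\Sigma_k$, we can increase $w$ at any point of $A$ by changing only $a_k$, which moves the point by at most $2t_k$. Since $k$ can be taken arbitrarily large, no $w\in\Sigma$ has a local maximum on $A$.

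Let $G=\overline{A+D}$. Each $a+D$ is convex and lies between $(1-\delta)D$ and $(1+\delta)D$. This gives (2.2) and the star-shapedness.

Suppose that $w\in S$ has a local maximum on $G$ at $g=\lim(a^n+y^n)$, where $a^n\in A$, $y^n\in D$. For a small fixed $t>0$ and large $n$, the point $a^n+(1-t)y^n+ty_w$ belongs to $G$ and is within $3t$ of $g$. Hence

$$w(a^n+y^n)+t\,(1-w(y^n))\le w(g),$$

and so $w(y^n)\to1$. By reflexivity and the Kadec property, a subsequence of $(y^n)$ converges in norm to some $y\in D$ with $w(y)=1$. Then $a=g-y\in A$, and (2.3) follows from $a+D\subset G$. Since also $A+y\subset G$, the functional $w$ has a local maximum on $A$ at $a$. Thus $w\notin\Sigma$. ∎

## §3. Reverse convex infimization: balls with few optimal hyperplanes

**Proposition 3.1.** *Let $B^0$ be the unit ball of an equivalent norm on $F$, let $\varepsilon>0$, and let $\omega:(0,1]\to(0,\infty)$ satisfy*

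$$\lim_{\tau\to0}\omega(\tau)/\rho(\tau)=\infty. \tag{3.1}$$

*Then there is an equivalent norm on $F$, with closed unit ball $B$, such that:*

a) *$B^0\subset B\subset(1+\varepsilon)B^0$.*

b) *If $c\in F$, $t>0$ and $w\in S$ satisfy*

$$c+tD\subset B,\qquad w(c)+t=\sup w(B), \tag{3.2}$$

*then $w\in M$.*

c) *The norm is Fréchet differentiable, and its modulus of smoothness is $\le\omega(\tau)$ for all sufficiently small $\tau$.*

**Proof.** *Choice of the constants.* Take $0<\eta\le1$ such that $B_0:=B^0+\eta D\subset\sqrt{1+\varepsilon}\,B^0$, and put $\eta_j=2^{-j}\eta$. Let $p_0(w)=\sup w(B_0)$, and choose $b\ge1$ with $|w|/b\le p_0(w)\le b|w|$ on $F^*$. By (3.1), there are $\tau_1>\tau_2>\dots\to0$ such that

$$(32C_0b^5/\eta_j+4b^2)\,\rho(\tau)\le\omega(\tau)\qquad(0<\tau\le\tau_j). \tag{3.3}$$

Choose $1\le n_1<n_2<\dots$ so that the numbers $d_j=2^{-n_j}$ satisfy

$$1+4b^2d_1\le\sqrt{1+\varepsilon},\qquad d_{j+1}\le\min\{\eta_j/j,\ \rho(\tau_{j+1})\}\quad(j\ge1), \tag{3.4}$$

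and put $W_j=M_{n_j}$.

*Construction.* Let $\Pi_0=B^0$, and for $j\ge1$ define

$$\Pi_j=\{y\in F\mid v(y)\le p_{j-1}(v)-\eta_j\ \text{ for all }v\in W_j\},\qquad B_j=\Pi_j+\eta_jD,\qquad p_j(w)=\sup w(B_j). \tag{3.5}$$

Since $B_{j-1}=(\Pi_{j-1}+\eta_jD)+\eta_jD$, we have $\Pi_{j-1}+\eta_jD\subset\Pi_j$, and hence $B_{j-1}\subset B_j$. On the other hand, $p_j\le p_{j-1}$ on $W_j$ by (3.5).

Let $B=\overline{\bigcup_jB_j}$, a closed convex symmetric set, and let $p(w)=\sup w(B)=\sup_jp_j(w)$. As the sets $W_j$ increase,

$$p=p_{j-1}\quad\text{on }W_j\qquad(j\ge1). \tag{3.6}$$

a) For $y\in B$ we have $(1-d_1)|y|\le\sup_{v\in W_1}v(y)\le b$, by (3.6). Hence $B\subset 2bD$. Thus $B$ is the unit ball of an equivalent norm, whose dual norm is $p$, and

$$|w|/b\le p_j(w)\le p(w)\le2b|w|.$$

The functionals $p$ and $p_j$ are $2b$-Lipschitz and agree on $W_{j+1}$, so

$$p(w)\le p_j(w)+4b\,d_{j+1}|w|\qquad(w\in F^*,\ j\ge0). \tag{3.7}$$

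For $j=0$ this gives $p\le(1+4b^2d_1)p_0$, and a) follows from (3.4).

b) Assume (3.2). Choose $j\ge1$ with $s:=t-\eta_j>0$. By (3.2) and (3.6),

$$v(c)+s\le p_{j-1}(v)-\eta_j\qquad(v\in W_j).$$

Suppose that $w\notin W_j$. By (2.1), there is $\lambda>1$ with $v(\lambda y_w)\le1$ for all $v\in W_j$. Then $c+s\lambda y_w\in\Pi_j$, so $c+(s\lambda+\eta_j)y_w\in B$. The value of $w$ at this point exceeds $w(c)+t$, contrary to (3.2). Hence $w\in W_j\subset M$.

c) Let $p(v)=p(w)=1$, and put $v'=v/|v|$, $w'=w/|w|$. The triangle inequality gives

$$|v|+|w|-|v+w|\ge\min\{|v|,|w|\}\,(2-|v'+w'|),$$

and here $\min\{|v|,|w|\}\ge1/(2b)$. The functional $p_j-\eta_j|\cdot|$ is subadditive, being the support function of $\Pi_j$. Using (3.7) and $|v+w|\le2b$, we obtain

$$2-p(v+w)\ge\frac{\eta_j}{2b}\,(2-|v'+w'|)-8b^2d_{j+1}\qquad(j\ge1). \tag{3.8}$$

Suppose that $p(v_n)=p(w)=1$ and $p(v_n+w)\to2$. By (3.8) and (3.4), $\limsup_n(2-|v_n'+w'|)\le16b^3/j$ for every $j$. Hence $v_n'\to w'$, and $v_n=v_n'/p(v_n')\to w$. Thus $p$ is LUR, and the new norm is Fréchet differentiable by Šmulyan's criterion ([9], Chapter I).

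Finally, for $p(v)=p(w)=1$ we have

$$p(v-w)\le 2p(v'-w')/p(v')\le4b^2|v'-w'|.$$

Let $\rho_B$ be the modulus of smoothness of the new norm. Applying (1.4) to both norms, together with (3.8) and (1.5), we get

$$\rho_B(\tau)\le\frac{\eta_j}{2b}\,\rho\Big(\frac{8b^3\tau}{\eta_j}\Big)+4b^2d_{j+1}\le\frac{32C_0b^5}{\eta_j}\,\rho(\tau)+4b^2d_{j+1}.$$

For $\tau_{j+1}\le\tau\le\tau_j$ we have $d_{j+1}\le\rho(\tau)$, so $\rho_B(\tau)\le\omega(\tau)$ by (3.3). ∎

**Remark 3.1.** Condition (3.2) says exactly that $w$ solves the dual problem in (1.3), taken in the norm $|\cdot|$, with value $t$. Thus, as $c$ runs over $\operatorname{Int}B$, all dual solutions stay in $M$. When $F$ is separable, $M$ is countable, although $B$ is smooth.

## §4. Applications to supremization in reflexive spaces

Propositions 2.1 and 3.1 together give our main result.

**Theorem 4.1.** *Assume* (A), *and let $0<\delta<1$. There is a closed set $G$, satisfying* (2.2) *and star-shaped with respect to every point of $(1-\delta)D$, with the following property. For every equivalent norm $\|\cdot\|_0$ on $F$, every $\varepsilon>0$ and every $\omega$ satisfying* (3.1), *there is a norm $\|\cdot\|$ on $F$ such that:*

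a) *$(1-\varepsilon)\|y\|_0\le\|y\|\le(1+\varepsilon)\|y\|_0$ for all $y\in F$.*

b) *$\|\cdot\|$ is Fréchet differentiable, and its modulus of smoothness is $\le\omega(\tau)$ for all sufficiently small $\tau$.*

c) *For no $x\in F$ does $g\mapsto\|g-x\|$ have a local maximum on $G$. In particular, $G$ has no farthest points.*

**Proof.** Take $G$ from proposition 2.1 with $\Sigma=M$, which lemma 2.1 a) permits. Take $\|\cdot\|$ from proposition 3.1, with $B^0$ the unit ball of $\|\cdot\|_0$. Then a) and b) hold.

Suppose that $\|\cdot-x\|$ has a local maximum on $G$ at $g$. Since $G$ has no isolated points, $r=\|g-x\|>0$. Choose $w\in S$ with $w(g-x)=r\sup w(B)$. The points of $G$ near $g$ lie in $x+rB$, so $w$ has a local maximum on $G$ at $g$. By proposition 2.1, $w\notin M$, and there is $y\in D$ satisfying (2.3).

For small $t>0$ we then have $g+t(D-y)\subset x+rB$. With $c=(g-ty-x)/r$, this gives

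$$c+\frac trD\subset B,\qquad w(c)+\frac tr=\sup w(B).$$

By proposition 3.1 b), $w\in M$, a contradiction. ∎

**Remark 4.1.** a) If $|\cdot|$ is uniformly smooth, the choice $\omega(\tau)=\sqrt{\tau\rho(\tau)}$ yields uniformly smooth norms $\|\cdot\|$.

b) The dual problem $(Q_x)$ does not change when $G$ is replaced by its closed convex hull. By [14], it is therefore solvable for a residual set of $x$. Thus, in theorem 4.1, duality holds and the dual problem is generically solvable, but no optimal support hyperplane meets $G$.

## §5. The particular case of Hilbert spaces

In this section $(F,|\cdot|)$ is an infinite-dimensional Hilbert space, identified with its dual. Condition (3.1) now means that $\omega(\tau)/\tau^2\to\infty$. By a *Hilbert ball* we mean a set $c+tD$ with $t>0$.

**Lemma 5.1.** *For an equivalent norm $N$ on $F$ and $z\ne0$, the following statements are equivalent:*

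1°. *The set $\{y\mid N(y)\le N(z)\}$ contains a Hilbert ball which contains $z$.*

2°. *There are $v\in F$ and $C>0$ such that $N(z+u)^2\le N(z)^2+\langle v,u\rangle+C|u|^2$ for all small $u$.*

**Proof.** 1° ⇒ 2°. Let $t$ be the radius of the Hilbert ball and $y$ its outer unit normal at $z$. A functional supporting the $N$-ball at $z$ is a positive multiple of $y$, so $\langle y,z\rangle>0$. For $k\perp y$, the point $z+k$ is within $|k|^2/(2t)$ of the Hilbert ball. Hence $N(z+k)\le N(z)+O(|k|^2)$.

Write $u=\mu z+k$, with $\mu=\langle y,u\rangle/\langle y,z\rangle$ and $k\perp y$. For small $u$,

$$N(z+u)=(1+\mu)\,N\Big(z+\frac{k}{1+\mu}\Big)\le(1+\mu)N(z)+O(|u|^2).$$

Squaring, we obtain 2°.

2° ⇒ 1°. By convexity, $v$ is the gradient of $N^2$ at $z$, so $v\neq0$. The set $\{z+u\mid\langle v,u\rangle+C'|u|^2\le0\}$ is a Hilbert ball of radius $|v|/(2C')$ containing $z$. For large $C'\ge C$ it lies in the $N$-ball. ∎

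**Theorem 5.1.** *If $F=\ell^2$, then $G$ in theorem* 4.1 *can be chosen so that the norms $\|\cdot\|$ can be taken, in addition, strictly convex.*

**Proof.** Fix a compact injective linear operator $T$ on $F$, and let

$$\Sigma=S\cap\{\lambda m+T^*u\mid\lambda\in\mathbb R,\ m\in M,\ u\in F\}.$$

Since $M$ is countable and $T^*(D)$ is compact, $\Sigma$ is $\sigma$-compact. By lemma 2.1 b), we may take $G$ from proposition 2.1 for this $\Sigma$.

Let $N$ be the norm given by proposition 3.1 for the unit ball of $\|\cdot\|_0$, with $\omega/(12C_0)$ in place of $\omega$. Put

$$\|y\|^2=N(y)^2+\gamma|Ty|^2. \tag{5.1}$$

For small $\gamma>0$ this norm satisfies theorem 4.1 a), and $N\ge\frac12\|\cdot\|$. It is strictly convex and Fréchet differentiable.

Let $\rho_N$ be the modulus of smoothness of $N$, and let $\|z\|=1$, $\|u\|\le\tau\le\frac12$. The numbers $N(z\pm u)$ have sum at most $2N(z)(1+\rho_N(2\tau))$, and they differ by at most $2N(u)$. Since $\rho_N(2\tau)\le1$,

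$$N(z+u)^2+N(z-u)^2\le2N(z)^2+6\rho_N(2\tau)+2N(u)^2.$$

Adding the parallelogram identity for $\gamma|T\cdot|^2$, we get

$$\|z+u\|^2+\|z-u\|^2\le2+6\rho_N(2\tau)+2\tau^2.$$

By (1.5), the modulus of smoothness of $\|\cdot\|$ is thus at most $6C_0\rho_N(\tau)+\tau^2/2$. This is $\le\omega(\tau)$ for small $\tau$.

Suppose that $\|\cdot-x\|$ has a local maximum on $G$ at $g$. Put $z=g-x\ne0$, and let $w\in S$ be the normalized gradient of $\|\cdot\|^2$ at $z$. As in the proof of theorem 4.1, $w\notin\Sigma$, and $\|\cdot\|$ satisfies 1° of lemma 5.1 at $z$. Hence it satisfies 2°.

Subtracting the quadratic term of (5.1), we see that $N$ satisfies 2° at $z$, and hence 1°. By proposition 3.1 b), the gradient $v$ of $N^2$ at $z$ is a positive multiple of an element of $M$. But $w$ is a positive multiple of $v+2\gamma T^*Tz$. So $w\in\Sigma$, a contradiction. ∎

In the opposite direction we use the classical device of rolling one ball inside another (for its role in farthest point problems, cf. [5]).

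**Proposition 5.1.** *Let $\|\cdot\|$ be an equivalent norm on $F$ such that, for each $z\neq0$,*

$$\|z+u\|+\|z-u\|-2\|z\|=O(|u|^2)\qquad(u\to0). \tag{5.2}$$

*Then every non-empty closed bounded $G\subset F$ has a $\|\cdot\|$-farthest point from some $x$.*

**Proof.** We may assume that $G$ is not a singleton. By [11], some $g_0\in G$ is $|\cdot|$-farthest from some $x_0$. With $v=g_0-x_0\neq0$, this means that $\langle v,u\rangle\le-|u|^2/2$ for all $u\in G-g_0$.

Take $\lambda>0$ such that $w=\lambda v$ has norm $1$ in the norm dual to $\|\cdot\|$, and take $z$ with $\|z\|=w(z)=1$. By (5.2) and $\|z-u\|\ge1-w(u)$, there is $C$ with $\|z+u\|\le1+w(u)+C|u|^2$ for small $u$. Since $G$ is bounded, for large $R$ we have

$$\|z+u/R\|\le1-\frac{\lambda|u|^2}{2R}+\frac{C|u|^2}{R^2}\le1\qquad(u\in G-g_0).$$

Thus $g_0$ is $\|\cdot\|$-farthest from $g_0-Rz$. ∎

**Theorem 5.2.** *For an infinite-dimensional Hilbert space $F$ and any $\omega:(0,1]\to(0,\infty)$, the following statements are equivalent:*

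1°. *For every equivalent norm whose modulus of smoothness is $\le\omega$ near $0$, every non-empty closed bounded set has a farthest point from some $x$.*

2°. $\liminf_{\tau\to0}\omega(\tau)/\tau^2<\infty$.

**Proof.** If 2° fails, then 1° fails by theorem 4.1. If 2° holds, then by (1.5) each norm as in 1° has modulus of smoothness $O(\tau^2)$, and proposition 5.1 applies. ∎

**Remark 5.1.** a) Norms of class $C^2$ satisfy (5.2). So, on a Hilbert space, the norms of theorem 4.1 cannot be of class $C^2$.

b) We have proved the optimality of (3.1) only for Hilbert spaces, and strict convexity only for $\ell^2$.

## §6. Solvability for a dense set of parameters

Let $(F,\|\cdot\|)$ now be a Banach space with closed unit ball $B$. We call a functional $w$ of norm one *sharp* if every sequence $y_n\in B$ with $w(y_n)\to1$ has a norm convergent subsequence. Thus $w$ fails to be sharp exactly when, for some $\varepsilon>0$,

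$$\text{there is an }\varepsilon\text{-separated sequence }y_n\in B\text{ with }w(y_n)\to1. \tag{6.1}$$

Assume that $F^*$ is separable, and let $K\subset F$ be bounded, with at least two points. The function $\alpha_K$ is positive, convex and Lipschitz. By [2], it is Fréchet differentiable on a dense $G_\delta$ set $\Omega_K$. For $x\in\Omega_K$, Šmulyan's criterion shows that every maximizing sequence of the problem $(Q_x)$ for $K$ converges in norm to $w_x:=-\alpha_K'(x)$. Hence $w_x$ solves $(Q_x)$, and $\|w_x\|=1$.

**Theorem 6.1.** *If $F^*$ is separable, the following statements are equivalent:*

1°. *For every non-empty closed bounded $G$, problem $(P_x)$ is solvable for a dense set of $x$.*

2°. *For every non-empty closed bounded $G$, problem $(P_x)$ is solvable for a residual set of $x$.*

3°. *For every bounded $K$ with at least two points, the problem $(Q_x)$ for $K$ has a sharp solution for a dense set of $x$.*

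**Proof.** Let $G$ be closed and bounded, with at least two points, and let $w$ be a sharp solution of $(Q_x)$. Take $g_n\in G$ with $w(g_n)\to\sup w(G)$. The points $(g_n-x)/\alpha_G(x)$ lie in $B$, and $w$ tends to $1$ on them. So a subsequence of $(g_n)$ converges, and its limit solves $(P_x)$. This proves 3° ⇒ 1°, and 2° ⇒ 1° is clear.

To obtain 2° and 3° from 1°, it now suffices to show that, for each $K$, the functional $w_x$ is sharp for a residual set of $x$. Suppose that this fails for some $K$. Then there are $\varepsilon>0$, a non-empty open set $U$, and a sequence $x_i\in\Omega_K$ dense in $U$, such that every $w_i=w_{x_i}$ satisfies (6.1) with this $\varepsilon$.

For all $i,n\ge1$, the set $\{y\mid\|y\|<1,\ w_i(y)>1-1/n\}$ contains an infinite $\varepsilon/2$-separated set. An open ball of radius $\varepsilon/4$ contains at most one point of such a set. Enumerating the pairs $(i,n)$, we can therefore choose $\varepsilon/4$-separated points $g_{i,n}\in K+\operatorname{Int}B$ with

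$$w_i(g_{i,n})>\sup w_i(K)+1-2/n.$$

They form a closed bounded set $G$. We have $\alpha_G\ge\alpha_K+1$ at every $x_i$, and hence on $U$. But $\|g-x\|<\alpha_K(x)+1$ for all $g\in G$ and all $x$. So $(P_x)$ has no solution for $x\in U$, contrary to 1°. ∎

We now evaluate this criterion for one family of norms. Let $F=\mathbb R^2\times\ell^2$, and denote by $|\cdot|$ the Euclidean norm of each factor. Let $\Delta$ be the closed unit disc and $D$ the closed unit ball of $\ell^2$. For a non-empty closed set $E=-E$ in the unit circle, let $\|\cdot\|_E$ be the norm with unit ball

$$B_E=\operatorname{conv}\big((\Delta\times\{0\})\cup(\operatorname{conv}E\times D)\big).$$

Its dual norm is

$$\|(u,v)\|=\max\{|u|,\ \sigma(u)+|v|\},\qquad\text{where }\sigma(u)=\max_{e\in E}\langle e,u\rangle. \tag{6.2}$$

This norm is never Kadec, since its unit sphere contains $E\times D$.

**Theorem 6.2.** *The space $(F,\|\cdot\|_E)$ satisfies the conditions of theorem* 6.1 *if and only if $E$ has arc length measure zero.*

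**Proof.** We first show that the non-sharp functionals of norm one are exactly those of $E\times\{0\}$. These are clearly not sharp. Conversely, let $w=(u,v)$ have norm one and tend to $1$ on the points $(1-\lambda_n)(d_n,0)+\lambda_n(e_n,\zeta_n)$ of $B_E$, where we may assume $\lambda_n\to\lambda$. If $\lambda=0$, these points have a convergent subsequence. If $\lambda>0$, then $\langle v,\zeta_n\rangle\to1-\sigma(u)\ge|v|$. In this case either $v\ne0$ and $\zeta_n\to v/|v|$, which again gives a convergent subsequence, or $v=0$ and $u\in E$.

*Suppose that* 3° *fails* for some $K$, on a non-empty open set $U$. Let $K'$ be the closure of the projection of $K$ on $\mathbb R^2$, and let $\alpha(\xi)=\max_{k\in K'}|k-\xi|$. For $x=(\xi,\zeta)\in U\cap\Omega_K$ we have $w_x=(u,0)$ with $u\in E$, and

$$\alpha_K(x)=\max_{k\in K'}\langle u,k-\xi\rangle\le\alpha(\xi)\le\alpha_K(x).$$

It follows that

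$$\xi+\alpha(\xi)u\in K'\quad\text{for some }u\in E. \tag{6.3}$$

By compactness, (6.3) holds for every $\xi$ in the projection $U'$ of $U$, which is open.

Since $\alpha^2$ is strictly convex, some point of $U'$ does not minimize $\alpha$. The level set $\{\alpha=r\}$ through that point bounds a convex body, so it contains an arc $\Gamma\subset U'$ of positive length.

Let $\xi,\xi'\in\Gamma$ correspond to $u,u'\in E$ by (6.3). Then $|\xi+ru-\xi'|\le r$ and $|\xi'+ru'-\xi|\le r$. Squaring and adding, we get $|\xi-\xi'|^2\le r\langle u'-u,\xi-\xi'\rangle$, so $|\xi-\xi'|\le r|u-u'|$. Thus $\Gamma$ is a Lipschitz image of a subset of $E$, and $E$ has positive measure.

*Conversely, suppose that $E$ has positive measure.* Put

$$\ell(u)=\frac18\int_E|\det(u,e)|\,de\qquad(u\in\mathbb R^2).$$

The integral of $|\det(u,e)|$ over the whole circle is $4|u|$. Hence $|u|-\ell(u)$ is a norm on $\mathbb R^2$, and so it is the support function of a convex body $K_0$. Let $K=K_0\times\{0\}$.

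Since $0<\ell\le\frac12$ on the circle, we have $\frac12\le\alpha_K(0)<1$. So, for all $x=(\xi,\zeta)$ near $0$, the number $r=\alpha_K(x)$ satisfies

$$|\zeta|<\min\{r,1-r\}. \tag{6.4}$$

For such an $x$, let $w=(u,v)$ solve $(Q_x)$. Since each $(e,0)$ with $e\in E$ is feasible,

$$r=|u|-\ell(u)-\langle u,\xi\rangle-\langle v,\zeta\rangle,\qquad \ell(e)+\langle e,\xi\rangle\ge1-r\quad(e\in E). \tag{6.5}$$

Each arc complementary to $E$ has length less than $\pi$. On such an arc no $\det(\cdot,e)$ with $e\in E$ changes sign, so $\ell$ is linear on the closed cone over it. Hence we can write $u=s_1e_1+s_2e_2$, with $s_i\ge0$, $e_i\in E$ and $\ell(u)=s_1\ell(e_1)+s_2\ell(e_2)$. With $s=s_1+s_2\ge|u|$, (6.5) gives

$$r(1-|u|)+(1-r)(s-|u|)\le|\zeta|\,|v|. \tag{6.6}$$

Moreover, $|u|^2\le s\,\sigma(u)$, so $\sigma(u)\ge2|u|-s$. By (6.2),

$$|v|\le1-\sigma(u)\le(1-|u|)+(s-|u|).$$

Together with (6.4) and (6.6), this forces $|u|=s=1$ and $v=0$, so $w\in E\times\{0\}$. Thus $(Q_x)$ has no sharp solution for $x$ near $0$, and 3° fails. ∎

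**Remark 6.1.** a) One can choose two symmetric Cantor sets which correspond under a homeomorphism of the circle, one of measure zero and the other of positive measure. Dense solvability for all closed bounded sets holds for the first of the associated norms and fails for the second.

b) Theorem 6.1 concerns dense solvability only. We do not have a characterization of all the norms for which every closed bounded set has at least one farthest point.
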